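# BUILDING ASYMPTOTICALLY EFFICIENT BENCHMARKS WITH EXACTLY SYMMETRIC ABNORMAL RETURNS UNDER EXCHANGEABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract:** A long-horizon event study compares the return of a firm with a benchmark built from $m$ other firms. A single control firm gives a symmetric but noisy abnormal return, while a diversified portfolio gives a precise but skewed one. We determine how much of this conflict is unavoidable. Call a benchmark, possibly randomized, *exact* if the abnormal return is symmetric about zero whenever the firms are exchangeable. We construct exact benchmarks whose mean squared error, for i.i.d. firms, converges to the smallest value compatible with symmetry when the joint distribution of returns and pre-event covariates is known. For this convergence, the return must have a finite moment of order greater than two and a characteristic function without real zeros. In the absence of covariates, we characterize all exact benchmarks and evaluate their least relative excess variance. It is asymptotic to $\pi^2/\log m$ for normal returns, and is of exact order $\min\{1,s^{2/3}+1/\log m\}$ for lognormal returns with log-volatility $s$. As a by-product, the least variance of an independent symmetrizer of a sum of $n$ i.i.d. variables with nonzero skewness and finite sixth moment is asymptotic to a constant times $n^{2/3}$.

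*Key words and phrases:* Abnormal returns, asymptotic efficiency, deconvolution, exchangeability, skewness bias, symmetrization.

## 1. Introduction

To measure the long-term effect of a corporate event, one needs a stand-in for the return that the event firm would otherwise have earned. Two things are asked of such a benchmark. It should track the firm closely. It should also leave an abnormal return that is centered at zero when the event has no effect. The second demand is hard to meet because buy-and-hold returns are strongly skewed, so that the mean, the median and the center used by the signed rank test are different numbers. Symmetry is the condition under which all such centers agree.

Barber and Lyon (1997), Kothari and Warner (1997) and Lyon, Barber and Tsai (1999) documented the misspecification caused by portfolio benchmarks; see also Fama (1998) and Ang and Zhang (2015). A standard remedy is to use one matched control firm. This restores symmetry, but it doubles the idiosyncratic variance. Zhang, Niu and Ang (2005) sought both properties at once by selecting a tracking portfolio with a Generalized Information Criterion (GIC). They proved that the selection is asymptotically loss efficient, and they examined centering empirically. In their Table 4, replacing a matched portfolio by the GIC portfolio lowers the skewness of abnormal returns from 1.437 to 0.115, but raises the standard deviation from 1.180 to 1.381. This leaves a basic question. How precise can a benchmark be if its abnormal return has to be symmetric?

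Two other lines of work bear on the question. Tracking portfolios are close relatives of synthetic controls (Abadie, Diamond and Hainmueller (2010)). For a randomly chosen treated unit, Bottmer, Imbens, Spiess and Warnick (2024) modified the synthetic control to make it mean-unbiased, and Lei and Sudijono (2024) obtained finite-sample tests by leaving out pairs of units, extending the jackknife+ of Barber, Candès, Ramdas and Tibshirani (2021). Vovk (2019) combined exact calibration with universal consistency for predictive distributions. These results do not concern symmetry of the error, which imposes a continuum of equality constraints.

For a *known* distribution, the problem of finding the independent symmetrizer of least variance was posed by Kagan, Mallows, Shepp, Vanderbei and Vardi (1999). They showed that nothing beats an independent copy for an asymmetric Bernoulli variable, and Pal (2008) gave another proof. Li (2026) proved the same for the exponential law and, among integer-valued symmetrizers, for the geometric law. Madiman and Pollard (2026) gave a lower bound for nonnegative variables and noted that binomial laws appear to behave differently from their summands. To our knowledge, neither the case of an unknown distribution nor the asymptotic size of the minimum for sums has been determined.

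In this paper we treat the problem with an unknown distribution and arbitrary finite-dimensional covariates. Our main result, Theorem 3.2, gives randomized benchmarks whose abnormal return is exactly symmetric for every number of controls and every exchangeable law. For i.i.d. firms with $2+\delta$ moments and a nonvanishing characteristic function of returns, their risk converges to that of the best symmetrizer that knows the distribution. The construction uses a control firm perturbed by *signed* noise, whose second moment may be negative. Theorem 3.1 shows that, without covariates, every exact benchmark has this form.

We then evaluate the cost of symmetry when there are no covariates. For the nearly normal laws specified in Section 4, one extremal problem governs the joint effect of skewness and of the number of controls. Its two limiting cases are a $\pi^2/\log m$ law and a two-thirds power law in the skewness. For lognormal returns we obtain the order of the cost uniformly in the horizon and in $m$.

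Section 2 sets up the model. Section 3 characterizes and constructs exact benchmarks, and Section 4 derives the sharp asymptotics. Section 5 applies the results to buy-and-hold returns, and Section 6 discusses their limitations. Proofs are collected in the Appendix.

## 2. Statistical Model

Firm $0$ is the event firm and firms $1,\dots,m$ are controls. Firm $i$ has a record $\xi_i=(X_i,Z_i)\in\mathbb R^d\times\mathbb R$. Here $X_i$ contains pre-event information, such as size and past monthly returns, and $Z_i$ is the post-event return in the absence of an event. The case $d=0$ means that there are no covariates.

A *benchmark* is a probability kernel $Q(X_0;\xi_1,\dots,\xi_m)$ on $\mathbb R$. The benchmark return $B$ is drawn from it using independent randomization. When the event has no effect, the abnormal return is $Z_0-B$. We call $Q$ *exact* if

$$Z_0-B\overset d=B-Z_0\quad\text{whenever }\xi_0,\dots,\xi_m\text{ are exchangeable}.\tag{2.1}$$

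Exchangeability holds, for example, when the event firm is drawn at random from a fixed population and the others are listed in random order. The control firm $B=Z_1$ is exact.

Precision is assessed for i.i.d. records with law $P$. Let $F$, $\varphi$ and $\sigma^2\in(0,\infty)$ be the law, characteristic function and variance of $Z$. The *risk* is $R(Q,P)=E(Z_0-B)^2$, and the *oracle risk* is

$$R^*(P)=\inf\{E(Z-W)^2:\ W\text{ is independent of }Z\text{ given }X,\ \ Z-W\overset d=W-Z\}.\tag{2.2}$$

Every exact benchmark satisfies $R(Q,P)\ge R^*(P)$, because $B$ is independent of $Z_0$ given $X_0$. The control firm has risk $2\sigma^2$.

When $d=0$, an exact benchmark of finite risk has $EB=EZ$ and risk $\sigma^2+\mathrm{Var}(B)$. We define the *price of symmetry* by

$$v_m(F)=\inf_{Q\text{ exact}}\frac{\mathrm{Var}(B)}{\sigma^2},\qquad v_\infty(F)=\frac{R^*(F)}{\sigma^2}-1.\tag{2.3}$$

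These quantities are invariant under nonsingular affine changes of $Z$, and $v_\infty\le v_{m+1}\le v_m\le1$. For comparison, the equally weighted portfolio has $\mathrm{Var}(B)/\sigma^2=1/m$.

For a function or measure $f$, we write $\check f$ for its reflection about zero and $\hat f(t)=\int e^{itu}f(du)$ for its Fourier transform. The support of $\hat f$ is the *spectrum* of $f$. We put $f^\pm=\max(\pm f,0)$ and write $\varphi_W$ for the characteristic function of $W$. The constant $C$ may change from line to line.

## 3. Exact Benchmarks and their Asymptotic Properties

We begin with the reason that selecting portfolio weights cannot solve the problem.

**Proposition 3.1.** *Let $B=\sum_jw_jZ_j$, where the weights are possibly randomized functions of $X_0,\dots,X_m$. If $B$ is exact, then $E\,\#\{j:w_j=1\}\ge1$ under every exchangeable law of the covariates. In particular, its risk is at least $2\sigma^2$ when $Z$ is independent of $X$.*

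**Remark 3.1.** If the pre-event returns have a joint density, a least squares weight in a portfolio of two or more stocks equals one with probability zero. Hence the GIC benchmark is not exact.

Averaging $Q$ over the orderings of the controls does not change the law of $(Z_0,B)$ under exchangeability. We may therefore assume that $Q$ is invariant under permutations of the controls. A subscript $-j$ indicates that the $j$th entry of a list is deleted.

**Theorem 3.1.** *Let $d=0$ and let $Q$ be permutation invariant. The following are equivalent.*

(a) *$Q$ is exact.*

(b) *$Z_0-B$ is symmetric about zero whenever the returns are i.i.d. with finite support.*

(c) *There are even, finite signed measures $S(y)$ of total mass one, measurable and permutation invariant in $y\in\mathbb R^{m-1}$, such that*

$$Q(z)=\frac1m\sum_{j=1}^m\delta_{z_j}*S(z_{-j}),\qquad z\in\mathbb R^m.\tag{3.1}$$

*In that case, for i.i.d. returns with any law $F$, the law of $B$ is $F*S_F$ for an even finite signed measure $S_F$. If $EZ^2$ and $EB^2$ are finite, then $\int u^2\,d|S_F|<\infty$.*

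**Remark 3.2.** If the $S(y)$ are probability measures, (3.1) merely adds noise to a control firm. Any improvement requires signed measures, and the difficulty is to keep the sum nonnegative for *every* $z$, although $S(z_{-j})$ does not see $z_j$. A signed representation of the discrete symmetrizers of one known Bernoulli law appears in Madiman and Pollard (2026).

We now overcome this difficulty, allowing covariates. Let $\mathcal B$ be the separable Banach space of real, absolutely continuous functions with

$$\|f\|=\int(1+u^2)(|f(u)|+|f'(u)|)\,du<\infty.$$

A *design* $k$ consists of a finite Borel partition of $\mathbb R^d$ and functions $k_{ab}\in\mathcal B$, indexed by pairs of cells, such that

$$\int k_{ab}=1,\qquad k_{ba}=\check k_{ab}.\tag{3.2}$$

Let $c(x)$ be the cell containing $x$. Fix $M\ge1$, write $f^\#(u)=\sup_{|r|\le M}|f(u+r)|$, and put

$$g=\max_{a,b}|k_{ab}|,\qquad L=\int g^\#,\qquad \eta=14L/m.$$

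The function $g$ is even and $L\ge1$. Assume that $m\ge14L^2$. For a list $y$ of records, define

$$p_y^a(v)=\frac1m\sum_{(x,z)\in y}k_{a,c(x)}(v-z),\qquad D_y=\max_a\,(p_y^a)^-,\qquad h_y(u)=D_y^\#(u)+D_y^\#(-u),$$

$$o_y=\frac1m\#\{(x,z)\in y:|z|>M\},\qquad \theta_y=\Big(1-\eta L-2\int h_y-2o_y\Big)^+.$$

The even function $h_y$ fills in the negative part of the kernel estimates $p_y^a$. The factor $\theta_y$ switches the design off gradually when too much filling is needed. Set

$$S_y^{ab}(du)=\big[\theta_y\{k_{ab}(u)+2h_y(u)\}+\eta g(u)\big]du+w_y\delta_0(du),\tag{3.3}$$

where the number $w_y$ makes the total mass one, and let

$$Q_{k,M,m}(x_0;\xi)=\frac1m\sum_{j=1}^m\delta_{z_j}*S_{\xi_{-j}}^{c(x_0),c(x_j)},\qquad \xi=(\xi_1,\dots,\xi_m).\tag{3.4}$$

**Lemma 3.1.** *For every design, every $M\ge1$ and every $m\ge14L^2$, formula (3.4) defines a probability kernel, and this benchmark is exact.*

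To describe its risk, put

$$p^a=E\,k_{a,c(X)}(\cdot-Z),\qquad \rho=E\int(Z-v)^2p^{c(X)}(v)\,dv,\qquad K=\sum_{a,b}\|k_{ab}\|.$$

**Lemma 3.2.** *Suppose that $e\in\mathcal B$ is nonnegative and $p^a\ge-e$ for every cell $a$. Let $Y$ be a list of $m-1$ i.i.d. records. Then, with an absolute constant $C$,*

$$R(Q_{k,M,m},P)\le\rho+C(1+|2\sigma^2-\rho|)\Big\{P(|Z|>M)+M^3\|e\|+M^3\sum_aE\|p_Y^a-Ep_Y^a\|+\frac{M^6K^2}m\Big\}.\tag{3.5}$$

*For fixed $k$ and $M$, the last two terms in braces tend to zero as $m\to\infty$.*

It remains to select a design from the data. Take increasingly fine finite partitions $\Pi_l$ that generate the Borel sets of $\mathbb R^d$. For each $l$, take a countable set of designs that is dense, in the norm of $\mathcal B$, among the designs on $\Pi_l$. Letting $M$ and the number of controls range over the admissible integers gives a countable list $Q_1,Q_2,\dots$ of exact benchmarks. Suppose that $Q_\nu$ uses $m_\nu$ controls. The proof of Theorem 3.2 gives constants $C_\nu$, not depending on $P$, such that

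$$\int(z_0-b)^2Q_\nu(x_0;\xi_1,\dots,\xi_{m_\nu})(db)\le C_\nu\Big(1+\sum_{i=0}^{m_\nu}z_i^2\Big).\tag{3.6}$$

Given $m$ controls, let $\tau=\lceil\log m\rceil$ and $V_m=\{\nu:\max(\nu,m_\nu,C_\nu)\le\tau\}$. Set $\tau$ controls aside, and form $N=\lfloor(m-\tau)/(\tau+1)\rfloor$ disjoint blocks of size $\tau+1$ from the others. In each block, treat the first firm as a placebo event firm and evaluate the left side of (3.6). Let $\Gamma_m(\nu)$ be the average over the blocks, and let $\hat\nu$ be the first minimizer of this criterion over $V_m$.

The benchmark $Q_m^\dagger$ applies $Q_{\hat\nu}$ to the event firm and the controls that were set aside. If $V_m$ is empty or $N=0$, it uses a control firm.

**Theorem 3.2.** *The benchmark $Q_m^\dagger$ is exact for every $m$. Suppose that the records are i.i.d. and $E|Z|^{2+\delta}<\infty$ for some $\delta>0$.*

(i) *If $\varphi$ has no real zeros, then $R(Q_m^\dagger,P)\to R^*(P)$.*

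(ii) *If $d=0$, then, whether or not $\varphi$ has zeros, $R(Q_m^\dagger,F)$ converges to the infimum of the risks of all exact benchmarks with any number of controls.*

**Remark 3.3.** Part (i) assumes nothing about how returns depend on the covariates. Its conclusion compares $Q_m^\dagger$ with every benchmark that produces symmetry at $P$, including those that know $P$ and fail under all other laws.

**Remark 3.4.** The condition on $\varphi$ in (i) cannot simply be deleted. For the Bernoulli$(1/2)$ law, $R^*=\sigma^2$. An exact benchmark with finite risk at this law has a variance under Bernoulli$(p)$ that is a polynomial in $p$. By Kagan et al. (1999), that variance is at least $p(1-p)$ for $p\ne1/2$, and hence also for $p=1/2$. Thus $v_m=1$ for every finite $m$, while $v_\infty=0$.

## 4. The Price of Symmetry

Throughout this section $d=0$. For $\lambda\ge0$ and $0<T\le\infty$, define

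$$\Lambda(\lambda,T)=\inf\big\{EW^2:\ e^{i\lambda t^3}\varphi_W(t)\text{ is real for all }t,\ \ \varphi_W(t)=0\text{ for }|t|\ge T\big\}.\tag{4.1}$$

The first constraint says that $W$ matches the phase produced by a third cumulant of $6\lambda$. The second reflects the following restriction on exact benchmarks.

**Lemma 4.1.** *Let $B$ be exact with $m$ controls, and let the returns be i.i.d. If $|\varphi(t)|\le1/8$ and $|\varphi(2t)|\le1/8$, then*

$$|\varphi_B(t)|^2\le\exp(4m|\varphi(t)|^2)-1.$$

The next two lemmas give the properties of (4.1) that we need.

**Lemma 4.2.** *The value $\Lambda(\lambda,T)$ is finite. For every $\varepsilon>0$ there are $T'\in(0,T)$ and $C$ with the following property. Suppose that odd real functions $\vartheta_n$ converge to $-\lambda t^3$ in $C^4[-T'-1,T'+1]$. Then, for all large $n$, there is a probability density $f_n\le C(1+|u|)^{-4}$ with spectrum in $[-T',T']$ such that $e^{-i\vartheta_n}\hat f_n$ is real and $\int u^2f_n\le\Lambda(\lambda,T)+\varepsilon$.*

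**Lemma 4.3.** *The function $\Lambda$ is continuous on $[0,\infty)\times(0,\infty]$, and $\Lambda(\lambda,T)=\omega^2\Lambda(\lambda/\omega^3,\omega T)$ for $\omega>0$. Put $A=\Lambda(1,\infty)$. Then $2\sin1\le A<\infty$, and*

$$\Lambda(0,T)=\frac{\pi^2}{T^2},\qquad \Lambda(\lambda,\infty)=A\lambda^{2/3},\qquad \max\Big(A\lambda^{2/3},\frac{\pi^2}{T^2}\Big)\le\Lambda(\lambda,T)\le C\Big(\lambda^{2/3}+\frac1{T^2}\Big).$$

Consider laws $F_n$ with characteristic functions $\varphi_n$ and uniformly bounded sixth moments. We call them *nearly normal with parameters $\lambda_n$* if $0<\lambda_n\to0$ and

$$\exp\big(\lambda_n^{-2/3}u^2/2\big)\,\varphi_n\big(\lambda_n^{-1/3}u\big)\to e^{-iu^3}\quad\text{in }C^4\text{ on every compact interval}.\tag{4.2}$$

We also include the case where every $F_n$ is standard normal and $\lambda_n=0$. Condition (4.2) is verified in the Appendix for standardized skewed sums and for rescaled lognormal laws.

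**Theorem 4.1.** *Let $F_n$ be nearly normal with parameters $\lambda_n$, and let $m_n\to\infty$. The value $m_n=\infty$ is allowed when $\lambda_n>0$. Then*

$$v_{m_n}(F_n)\sim\Lambda\big(\lambda_n,\sqrt{\log m_n}\big).\tag{4.3}$$

*In particular, $v_{m_n}(F_n)\sim\pi^2/\log m_n$ if $\lambda_n^{2/3}\log m_n\to0$, and $v_{m_n}(F_n)\sim A\lambda_n^{2/3}$ if $\lambda_n^{2/3}\log m_n\to\infty$.*

**Remark 4.1.** For normal returns, the equally weighted portfolio already gives a symmetric abnormal return, with relative excess variance $1/m$. Requiring symmetry under all other laws as well raises this to $(\pi^2+o(1))/\log m$. The logarithm has the same origin as in Gaussian deconvolution (Carroll and Hall (1988), Fan (1991)). The benchmark attaining (4.3) is tuned to $F_n$, but it remains exact if the tuning is wrong.

Taking $m_n=\infty$ gives an asymptotic solution of the problem of Kagan et al. (1999) for skewed sums.

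**Corollary 4.1.** *Let $U_n$ be a sum of $n$ i.i.d. variables with finite sixth moment and third cumulant $\kappa_3\ne0$. Then*

$$\inf\{\mathrm{Var}(W):\ W\text{ is independent of }U_n,\ \ U_n-W\overset d=W-U_n\}\sim A\,(n|\kappa_3|/6)^{2/3}.$$

**Remark 4.2.** For the binomial law with fixed $p\in(0,1)$, $p\neq1/2$, the right side is $A\{np(1-p)|1-2p|/6\}^{2/3}$. Each summand needs its full variance to be symmetrized, but the sum needs only a fraction of order $n^{-1/3}$.

## 5. Application

### 5.1. Buy-and-hold returns

Suppose that prices of comparable firms follow geometric Brownian motions with the same parameters, driven by a common factor and by independent firm-specific shocks. Given the common factor, their gross buy-and-hold returns are i.i.d. and proportional to $e^{sG}$, where $G$ is standard normal and $s^2$ is the firm-specific variance rate times the horizon. Let $F_s$ be the law of $e^{sG}$.

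**Theorem 5.1.** *Let $d=0$.*

(i) *If $s\to0$ and $m\to\infty$ at any relative speed, then $v_m(F_s)\sim\Lambda(s/2,\sqrt{\log m})$.*

(ii) *There are absolute constants $0<c<C<\infty$ such that, for all $s>0$ and $m\ge2$,*

$$c\min\Big\{1,\ s^{2/3}+\frac1{\log m}\Big\}\le v_m(F_s)\le C\min\Big\{1,\ s^{2/3}+\frac1{\log m}\Big\}.$$

(iii) *For each $s>0$, $v_m(F_s)\to v_\infty(F_s)<1$ as $m\to\infty$. On the other hand, $v_m(F_s)\ge1-2/(e^{s^2}-1)$ for every $m$.*

The last inequality also follows from Theorem 3.5 of Madiman and Pollard (2026).

In this model, a control firm can be improved at every horizon when enough controls are available. At short horizons almost all of its excess variance can be removed, and what remains grows as the cube root of the horizon. At very long horizons the doubling of variance is essentially unavoidable.

### 5.2. Tests

Consider several events, each with its own group of controls and its own independently randomized exact benchmark. Suppose that, conditionally on market-wide shocks, the groups are independent and each is exchangeable. Under the null hypothesis, the abnormal returns are then conditionally independent and symmetric, so their joint law is invariant under all sign changes.

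The sign test, the signed rank test and the sign-flip version of the $t$ test therefore have their exact null distributions, given the absolute abnormal returns. The horizons may overlap, and the distributions may differ across events.

## 6. Discussion

Under the conditions of Theorem 3.2(i), ignorance of the distribution costs nothing in the limit, even though symmetry is enforced in every finite sample. The limit can be approached very slowly, and Theorem 4.1 shows that this is a feature of the problem. Formula (4.3) should not be used as a numerical approximation for moderate $m$: the quantity $\pi^2/\log m$ exceeds the trivial bound of one until $m$ is about 19,000.

Our benchmarks are randomized functions of realized control returns, and they are not buy-and-hold portfolios. Their constants and the selection rule have not been optimized, and we report no simulations. Exactness gives no protection when event firms fail to be exchangeable with their controls. The lower bounds concern benchmarks with symmetric abnormal returns, and do not limit tests that work in other ways, such as permutation tests.

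We have not evaluated $A$. It would also be useful to know how much precision is possible without randomization.

## Appendix. Proofs of the Main Results

For $f\in\mathcal B$, $M\ge1$ and a signed measure $\mu$,

$$\int(1+u^2)f^\#(u)\,du\le6M^3\|f\|,\qquad \|f*\mu\|\le2\|f\|\int(1+u^2)\,d|\mu|.\tag{A.1}$$

The first inequality follows by integrating $f^\#(u)\le\int_{u-M}^{u+M}(|f|+|f'|)$. The second follows from $1+(u+v)^2\le2(1+u^2)(1+v^2)$.

We use the law of large numbers and the convergence of conditional expectations, both in mean, for integrable random elements of $\mathcal B$. They follow from the scalar statements by approximation with simple functions. The symbol $\zeta$ denotes an even Schwartz probability density with compact spectrum and $\zeta(0)>0$. By scaling, its variance can be made arbitrarily small.

**Proof of Proposition 3.1.** Let the returns be i.i.d. Bernoulli$(p)$, independent of the covariates. As $p\to0$,

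$$P(Z_0-B=1)=p\big(1+E\,\#\{j:w_j=-1\}\big)+O(p^2),$$

$$P(Z_0-B=-1)=p\,E\,\#\{j:w_j=1\}+O(p^2).$$

Equality of these probabilities gives the first claim. If $Z$ is independent of $X$, conditioning on the weights gives $R\ge\sigma^2(1+E\sum_jw_j^2)\ge2\sigma^2$. ∎

**Proof of Theorem 3.1.** Clearly (a) implies (b). Under (c) and exchangeability, the law of $B-Z_0$ is the expectation of

$$\frac1{m(m+1)}\sum_{0\le i\ne j\le m}\delta_{Z_j-Z_i}*S(Z_{-i,-j}).\tag{A.2}$$

Reflection interchanges the terms $(i,j)$ and $(j,i)$, which proves (a).

Assume (b). We treat expectations as polynomials in the underlying law, as in Halmos (1946). Fix $t\ne0$ and a finite set $\mathcal E\subset\mathbb R$ containing $0$ and $\pi/(2t)$. In variables $(p_a)_{a\in\mathcal E}$, put

$$\ell=\sum_{a\in\mathcal E}p_ae^{ita},\qquad \Phi=\sum_{z\in\mathcal E^m}p_{z_1}\cdots p_{z_m}\widehat{Q(z)}(t).$$

Let a bar denote conjugation of coefficients. By (b), $\Phi\bar\ell=\bar\Phi\ell$ on the probability simplex. By homogeneity, this is a polynomial identity. The linear forms $\ell$ and $\bar\ell$ are not proportional, so $\Phi=\ell\Psi$ for a homogeneous polynomial $\Psi$ of degree $m-1$. Substitution gives $\Psi=\bar\Psi$.

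Write $\Psi=\sum_{y\in\mathcal E^{m-1}}p_{y_1}\cdots p_{y_{m-1}}r(t;y)$, with $r$ real and permutation invariant in $y$. These coefficients are unique, so they do not change when $\mathcal E$ is enlarged. Comparing coefficients yields

$$\widehat{Q(z)}(t)=\frac1m\sum_je^{itz_j}r(t;z_{-j}),\qquad z\in\mathbb R^m.\tag{A.3}$$

This also holds at $t=0$, with $r(0;y)=1$.

To see that $r$ is the transform of a measure, fix $z_1,\dots,z_{2m-1}$ and put $s_I=\sum_{i\in I}z_i$. For each $m$-subset $J$ of the indices, (A.3) reads

$$m\,e^{-its_J}\widehat{Q(z_J)}(t)=\sum_{I\subset J,\ |I|=m-1}e^{-its_I}r(t;z_I).$$

The inclusion matrix $U$ of this system is square and invertible (Gottlieb (1966)). Indeed, $U'U=\mathrm{Id}+DD'$, where $D$ is the inclusion matrix of $(m-2)$-subsets in $(m-1)$-subsets, and $D=0$ if $m=1$. Hence there are real constants $c_{IJ}$, depending only on $m$, such that $r(\cdot\,;z_I)$ is the transform of

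$$S(z_I)=\sum_Jc_{IJ}\,\delta_{s_I-s_J}*Q(z_J).\tag{A.4}$$

This real signed measure is even because $r$ is real, and it has mass one. Fixing the coordinates outside $I$ at zero shows that it is measurable in $z_I$. Thus (c) holds.

Finally, the total variation of (A.4) is bounded uniformly in $z$, so $S_F=E\,S(Z_2,\dots,Z_m)$ exists and $B$ has law $F*S_F$. Taking all $2m-1$ coordinates in (A.4) to be i.i.d. proves the moment assertion. ∎

**Proof of Lemma 3.1.** Put $H=2\int h_y$. Since $\eta L\le1$,

$$\theta_y(1+H)\le(1-\eta L-H)^+(1+H)\le1-\eta L.$$

Therefore $w_y=1-\theta_y(1+H)-\eta\int g\ge0$. It remains to check the density part of (3.4).

Abbreviate the subscript $\xi_{-j}$ to $j$. We have

$$|D_\xi(v)-D_j(v)|\le g(v-z_j)/m.\tag{A.5}$$

It follows that $|\int h_\xi-\int h_j|\le2L/m$ and $|\theta_\xi-\theta_j|\le(4L+2)/m\le6L/m$. With $\theta_*=\min_j\theta_j$, this gives $0\le\theta_j-\theta_*\le12L/m$. Since $\eta-12L/m\ge2/m$, the density part of (3.4) at $v$ is at least

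$$\theta_*\Big[p_\xi^{c(x_0)}(v)+\frac2m\sum_{j=1}^m\Big(h_j+\frac gm\Big)(v-z_j)\Big].\tag{A.6}$$

Suppose that $\theta_*>0$. Then $o_j<1/2$ for every $j$. Some $j$ must satisfy $|z_j|\le M$, since otherwise $o_j=(m-1)/m\geq 1/2$. Applying $o_j<1/2$ to that index shows that more than half of all indices satisfy $|z_j|\le M$.

For each such index, $h_j(v-z_j)\ge D_j(v)$. By (A.5), its summand in (A.6) is at least $D_\xi(v)$. The other summands are nonnegative. The bracket is therefore at least $p_\xi^{c(x_0)}(v)+D_\xi(v)\ge0$. Thus (3.4) is nonnegative, and its mass is one by construction.

By (3.2), the reflection of $S_y^{ab}$ is $S_y^{ba}$. Exactness follows from (A.2), with $S(Z_{-i,-j})$ replaced by $S_{\xi_{-i,-j}}^{c(X_i),c(X_j)}$. ∎

**Proof of Lemma 3.2.** Let $\Delta=Z_0-Z_1$ and $Y=(\xi_2,\dots,\xi_m)$. The $m$ terms of (3.4) contribute equally to the risk. Since $h_Y$ and $g$ are even,

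$$R=E\Big[\Delta^2+\theta_Y\int(u^2-2\Delta u)k_{c(X_0),c(X_1)}(u)\,du+2\theta_Y\int u^2h_Y+\eta\int u^2g\Big].$$

Here $E\Delta^2=2\sigma^2$. The first integral has expectation $\rho-2\sigma^2$ and is independent of $Y$. Hence

$$R\le\rho+|2\sigma^2-\rho|\,E(1-\theta_Y)+2E\int u^2h_Y+\eta\int u^2g.$$

Now $1-\theta_Y\le\eta L+2\int h_Y+2o_Y$ and $Eo_Y\le P(|Z|>M)$. Also $\int u^2g\le K$, and $L\le6M^3K$ by (A.1). Since $Ep_Y^a=(1-1/m)p^a\ge-e$,

$$D_Y\le e+\sum_a|p_Y^a-Ep_Y^a|,\qquad \int(1+u^2)h_Y\le12M^3\Big(\|e\|+\sum_a\|p_Y^a-Ep_Y^a\|\Big).$$

These bounds give (3.5). The last assertion is the law of large numbers in $\mathcal B$, which applies because $\|k_{ab}(\cdot-Z)\|\le2(1+Z^2)\|k_{ab}\|$. ∎

**Proof of Theorem 3.2.** Given the blocks, $\hat\nu$ is fixed and the remaining records are exchangeable. Lemma 3.1 therefore gives exactness.

*Step 1: selection.* The bound $D_y\le m^{-1}\sum_{(x,z)\in y}g(\cdot-z)$ and (A.1) show that, for a fixed candidate, $\int h_y$ is bounded and $\int u^2h_y\le C(1+\sum_{(x,z)\in y}z^2)$. This proves (3.6).

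We may assume $\delta\le2$. For independent centered variables and $1\le r\le2$, the inequality of von Bahr and Esseen (1965) states that $E|\sum U_i|^r\le2\sum E|U_i|^r$. Taking $r=1+\delta/2$ and using (3.6), we obtain

$$E|\Gamma_m(\nu)-R(Q_\nu,P)|\le C\tau^2N^{-\delta/(2+\delta)},\qquad\nu\in V_m.$$

Since $\hat\nu$ is independent of the records to which it is applied,

$$\inf_\nu R(Q_\nu,P)\le R(Q_m^\dagger,P)\le\min_{\nu\in V_m}R(Q_\nu,P)+C\tau^3N^{-\delta/(2+\delta)}.$$

Every $\nu$ eventually belongs to $V_m$, so $R(Q_m^\dagger,P)\to R_0:=\inf_\nu R(Q_\nu,P)$.

*Step 2: a sufficient condition.* Suppose that there are designs on $\Pi_l$ for which, in the notation of Lemma 3.2, $\rho_l\to\rho_\infty$ and $\|e_l\|\to0$. We claim that $R_0\le\rho_\infty$.

By (A.1), $\rho$ and the finitely many $p^a$ depend continuously on the design. We may thus assume that the designs belong to the countable dense sets, after adding $\sum_a|p^a-\tilde p^a|$ to $e_l$, where the tilde refers to the approximating design. In (3.5), let first $m\to\infty$, then $l\to\infty$, and finally $M\to\infty$. This proves the claim.

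*Step 3: proof of* (ii). Let $Q$ be exact with finite risk, and take $S_F$ from Theorem 3.1. The one-cell design $k=S_F*\zeta$ has $F*k\ge0$ and $\rho=R(Q,F)+\int u^2\zeta$. Step 2 gives $R_0\le R(Q,F)$. Since every $Q_\nu$ is exact, (ii) follows.

*Step 4: proof of* (i). Take $W$ as in (2.2), with $E(Z-W)^2<\infty$. Define

$$f_X=E[\zeta(\cdot-W)\mid X],\qquad H(u)=Ef_X(u+Z).$$

Then $f_X$ is an integrable random element of $\mathcal B$. By conditional independence, $H$ is the convolution of $\zeta$ with the law of $W-Z$. Thus $H$ is even, and $\int u^2H=E(Z-W)^2+\int u^2\zeta$.

For a cell $a$ of $\Pi_l$, let $f_a=E[f_X\mid X\in a]$, taking $f_a=\zeta$ if the cell has probability zero. Put $H_l(u)=Ef_{c(X)}(u+Z)$. As $l\to\infty$, $E\|f_{c(X)}-f_X\|\to0$. Writing $\|f\|_0=\int(|f|+|f'|)$, we get

$$\|H_l-H\|\le2E\|f_{c(X)}-f_X\|+2E\big[Z^2\|f_{c(X)}-f_X\|_0\big]\to0.\tag{A.7}$$

The last expectation tends to zero by dominated convergence, because the norm in it is at most $2\|\zeta\|_0$.

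Let $\mathcal A$ be the set of Fourier transforms of integrable functions. Wiener's lemma (Wiener (1933)) implies that $\chi/\psi\in\mathcal A$ whenever $\chi$ is smooth with compact support and $\psi$ is a characteristic function without real zeros. Choose a real even $\chi$ that equals one on the spectrum of $\zeta$, and define the real function $\gamma$ by $\hat\gamma=\chi/\varphi$. Then

$$\hat\gamma''=\frac{\chi''}\varphi-\frac{2\chi'\varphi'+\chi\varphi''}{\varphi^2}+\frac{2\chi(\varphi')^2}{\varphi^3}\in\mathcal A,$$

because $\varphi'$ and $\varphi''$ are transforms of finite measures. Hence $\int(1+u^2)|\gamma|<\infty$. Moreover, $\int\gamma=1$, and $F*\gamma*f=f$ whenever the spectrum of $f$ lies in that of $\zeta$.

Now set

$$k_{ab}=\gamma*f_a+\check\gamma*\check f_b-\tfrac12\,\gamma*\check\gamma*(H_l+\check H_l).$$

These functions belong to $\mathcal B$ and satisfy (3.2). Since $E\check f_{c(X)}(\cdot-Z)=\check H_l$,

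$$p^a=f_a+r_l,\qquad r_l=\tfrac12\,\check\gamma*(\check H_l-H_l).$$

The remainder does not depend on $a$. By (A.7) and the evenness of $H$, $\|r_l\|\to0$. As $f_a\ge0$, we may take $e_l=|r_l|$. Finally,

$$\rho_l=\int u^2H_l+E\int(Z-v)^2r_l(v)\,dv\to E(Z-W)^2+\int u^2\zeta.$$

Step 2 gives $R_0\le R^*(P)$. The reverse inequality holds because every $Q_\nu$ is exact. ∎

**Proof of Lemma 4.1.** We use a change of measure in the manner of Chapman and Robbins (1951). Let $U=(\cos tZ,\sin tZ)'$ have mean $\mu$ and covariance matrix $\Sigma$. Then $|\mu|=|\varphi(t)|$. For every angle $\alpha$,

$$\mathrm{Var}\{\cos(tZ-\alpha)\}\ge\tfrac12-\tfrac12|\varphi(2t)|-|\varphi(t)|^2\ge\tfrac14,$$

so both eigenvalues of $\Sigma$ are at least $1/4$. The function $b(Z)=-\mu'\Sigma^{-1}(U-\mu)$ satisfies

$$|b|\le1,\qquad Eb=0,\qquad Eb^2\le4|\varphi(t)|^2,\qquad E(1+b)U=0.$$

Thus $(1+b)\,dF$ is a probability law whose characteristic function vanishes at $t$. By Theorem 3.1, the characteristic function of $B$ under this law vanishes at $t$ too. Consequently

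$$\varphi_B(t)=E\Big[e^{itB}\Big(1-\prod_{j=1}^m\{1+b(Z_j)\}\Big)\Big].$$

The Cauchy–Schwarz inequality gives $|\varphi_B(t)|^2\le(1+Eb^2)^m-1$. ∎

**Proof of Lemma 4.2.** Put $w(u)=(1+|u|)^{-4}$, so that $w*w\le Cw$. We write $f\asymp w$ if $f/w$ lies between two positive constants. Say that $f$ *has the required phase* if $e^{i\lambda t^3}\hat f(t)$ is real.

*Step 1: small changes of phase.* Let $f\asymp w$ be a density with spectrum in $[-T',T']$, and let $\alpha_n$ be odd, real and tend to zero in $C^4[-T'-1,T'+1]$. Define $f_n$ by $\hat f_n=e^{i\alpha_n}\hat f$. It is real and has integral one.

Take a smooth cutoff $\chi$ supported in $(-T'-1,T'+1)$ and equal to one on $[-T',T']$. Then $f_n-f=f*b_n$, where $\hat b_n=\chi(e^{i\alpha_n}-1)$. Four integrations by parts give $|b_n|\le o(1)w$. Hence

$$|f_n-f|\le o(1)\,w.\tag{A.8}$$

For large $n$, therefore, $f_n\asymp w$ is a probability density, and its second moment converges to that of $f$.

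*Step 2: one feasible density.* Convolve $u^{-4}\sin^4(u/4)$ with the standard normal density and normalize. This gives an even density $q_0\asymp w$ with spectrum in $[-1,1]$. Apply Step 1 with phase $-\lambda t^3/R^3$, and dilate by a large factor $R>1/T$. The result is a density $q\asymp w$ with the required phase and spectrum in $[-1/R,1/R]$. Thus $\Lambda(\lambda,T)<\infty$.

*Step 3: a nearly optimal density comparable to $w$.* Take a feasible $W$ with $EW^2<\Lambda(\lambda,T)+\varepsilon/2$. If $T=\infty$, convolve its law with a sufficiently narrow $\zeta$. In either case we obtain a law with the required phase, second moment below $\Lambda(\lambda,T)+\varepsilon/2$, and spectrum in $[-T_1,T_1]$ for a finite $T_1\le T$. It is unchanged by convolution with a suitable Schwartz function, so it has a density $f\in\mathcal B$.

Let $b_\pm$ be the real Schwartz functions with transforms $\chi(t)e^{\pm i\lambda t^3}$, where $\chi$ is now an even smooth cutoff equal to one on $[-T_1,T_1]$. Then $f_0=b_+*f$ is even, and $f=b_-*f_0$. For $r<1$ and small enough $r'>0$, the function

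$$u\mapsto f_0(ru)\,\zeta(r'u)/\zeta(0)$$

is even and Schwartz, with spectrum in $(-T_1,T_1)$. Such functions approximate $f_0$ in $\mathcal B$ as $r\uparrow1$ and $r'\downarrow0$. Convolving with $b_-$, we obtain for every $\delta>0$ a real Schwartz function $f_1$ with the required phase, compact spectrum in $(-T,T)$, and $\|f_1-f\|\le\delta$.

To restore positivity, take $M=1$ and put $h(u)=(f_1^-)^\#(u)+(f_1^-)^\#(-u)$. This function is even and rapidly decreasing. Since $f_1^-\le|f_1-f|$, (A.1) gives $\int(1+u^2)h\le12\delta$. With $c_0=\int_{-1}^1q$, we have $q*h\ge c_0f_1^-$. Hence

$$f_2=f_1+c_0^{-1}\,q*h+\delta q$$

satisfies $f_2\asymp w$. It has the required phase and spectrum in some $[-T',T']\subset(-T,T)$. As $\delta\to0$, its integral and second moment converge to those of $f$.

Fix a small $\delta$, normalize $f_2$, and apply Step 1 with $\alpha_n(t)=\vartheta_n(t)+\lambda t^3$. ∎

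**Proof of Lemma 4.3.** The scaling identity follows on replacing $W$ by $\omega W$.

Let $(\lambda_n,T_n)\to(\lambda,T)$. Feasible variables with bounded second moments have a subsequence converging in law, and the limit is feasible for $(\lambda,T)$. Fatou's lemma gives lower semicontinuity. Lemma 4.2 with $\vartheta_n(t)=-\lambda_nt^3$ gives upper semicontinuity.

A theorem of Bohman (1960) (see also Ehm, Gneiting and Richards (2004)) states that $EW^2\ge\pi^2/T^2$ if $\varphi_W$ vanishes outside $(-T,T)$, with equality for the real characteristic function

$$(1-|t|/T)\cos(\pi t/T)+\pi^{-1}\sin(\pi|t|/T),\qquad |t|\le T.$$

This gives $\Lambda(0,T)=\pi^2/T^2\le\Lambda(\lambda,T)$. Scaling gives $\Lambda(\lambda,\infty)=A\lambda^{2/3}\le\Lambda(\lambda,T)$. The upper bound follows from scaling and continuity on the compact set

$$\mathcal K=\{(\lambda,T):\lambda^{1/3}+1/T=1\}.$$

Finally, let $W$ be feasible for $(1,\infty)$ with $EW^2<\infty$. Then $E\sin(tW+t^3)=0$ for all $t$. Differentiating at zero gives $EW=0$. Taylor's formula at $t=1$ then gives $0=E\sin(W+1)\ge\sin1-EW^2/2$. ∎

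**Proof of Theorem 4.1.** Write $m=m_n$ and $\omega=\lambda_n^{1/3}+(\log m)^{-1/2}$. Passing to a subsequence, we may assume that

$$(\lambda_n/\omega^3,\ \omega\sqrt{\log m})\to(\lambda,T)\in\mathcal K,$$

and that $m$ is always finite or always infinite. By Lemma 4.3, it suffices to show that $v_m(F_n)/\omega^2\to\Lambda(\lambda,T)$, which is positive.

By (4.2),

$$J_n(u):=e^{u^2/(2\omega^2)}\varphi_n(u/\omega)\to e^{-i\lambda u^3}\quad\text{in }C^4\text{ on compact intervals}.\tag{A.9}$$

The first two derivatives at zero show that $EZ=o(\omega)$ and $\sigma_n^2\to1$.

*Lower bound.* Consider exact benchmarks $B_n$, or independent symmetrizers if $m=\infty$, along a subsequence on which $\mathrm{Var}(B_n)/\omega^2$ has a finite limit. Since $EB_n=o(\omega)$, a further subsequence of $B_n/\omega$ converges in law to some $W$. Symmetry makes $\varphi_{B_n}(u/\omega)\overline{J_n(u)}$ real. Therefore $e^{i\lambda u^3}\varphi_W(u)$ is real.

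If $T<\infty$ and $|u|>T$, then $\varphi_n(2u/\omega)\to0$ and

$$m|\varphi_n(u/\omega)|^2=|J_n(u)|^2\exp\{-(u^2-\omega^2\log m)/\omega^2\}\to0.$$

Lemma 4.1 gives $\varphi_W(u)=0$. By continuity, this also holds at $|u|=T$. Thus $W$ is feasible in (4.1), and Fatou's lemma yields $\liminf v_m(F_n)/\omega^2\ge\Lambda(\lambda,T)$.

*Upper bound.* Fix $\varepsilon>0$. Apply Lemma 4.2 with $\vartheta_n$ the continuous argument of $J_n$ that vanishes at zero, and let $W_n$ have the resulting density $f_n$. Then $\omega W_n$ is an independent symmetrizer for $F_n$, with variance at most $\omega^2\{\Lambda(\lambda,T)+\varepsilon\}$. This settles the case $m=\infty$.

For finite $m$, define a one-cell design by

$$\hat k(t)=\hat f_n(\omega t)/\varphi_n(t)\quad\text{for }|t|\le T'/\omega,\qquad \hat k(t)=0\quad\text{otherwise}.$$

The numerator and denominator have the same phase modulo $\pi$. Hence $\hat k$ is real and even, and so is $k$. Also $\int k=1$, and $F_n*k$ is the density of $\omega W_n$. In Lemma 3.2 we may thus take $e=0$, with

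$$\sigma_n^2\le\rho\le\sigma_n^2+\omega^2\{\Lambda(\lambda,T)+\varepsilon\}.$$

To bound the other terms, use the Hilbert norm

$$\|f\|_*^2=\int(1+u^2)^3(f^2+f'^2)\,du.$$

By the Cauchy–Schwarz inequality, $\|f\|\le C\|f\|_*$. The bound $f_n\le C(1+|u|)^{-4}$ shows that $\hat f_n$ and its first three weak derivatives are bounded in $L^2$. Since $\hat k(u/\omega)=\hat f_n(u)e^{u^2/(2\omega^2)}/J_n(u)$ on $[-T',T']$, Plancherel's identity and (A.9) give

$$\|k\|_*\le C\omega^{-C}\exp\{T'^2/(2\omega^2)\}.$$

Now $\omega^2\log m\to T^2>T'^2$ and $\omega^{-2}\le\log m$. Therefore $\|k\|_*\le m^{1/2-c}$ for some $c>0$ and all large $n$. Independence and the bound on sixth moments give

$$E\|p_Y-Ep_Y\|_*^2\le\frac1mE\|k(\cdot-Z)\|_*^2\le\frac8mE(1+Z^2)^3\,\|k\|_*^2\le Cm^{-2c}.$$

Take $M=\log m$. Since $L\le6M^3\|k\|$, the condition $m\ge14L^2$ eventually holds. The braces in (3.5) are at most

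$$C\{(\log m)^{-2}+(\log m)^3m^{-c}+(\log m)^6m^{-2c}\}=o(1/\log m)=o(\omega^2).$$

Hence $\limsup v_m(F_n)/\omega^2\le\Lambda(\lambda,T)+\varepsilon$, which proves (4.3). The two special cases correspond to the endpoints $(0,1)$ and $(1,\infty)$ of $\mathcal K$. ∎

**Proof of Corollary 4.1.** By an affine change, assume that the summands have mean zero, variance one and $\kappa_3>0$. Let $\psi$ be their characteristic function, $F_n$ the law of $U_n/\sqrt n$, and $\lambda_n=\kappa_3/(6\sqrt n)$. The sixth moments of $F_n$ are bounded.

Near zero, $b(t)=\log\psi(t)+t^2/2$ is $C^4$, with $b(0)=b'(0)=b''(0)=0$ and $b'''(0)=-i\kappa_3$. The left side of (4.2) equals

$$\exp\big\{n\,b\big((6/\kappa_3)^{1/3}n^{-1/3}u\big)\big\}.$$

By Taylor's formula, the exponent converges to $-iu^3$ in $C^4$ on compact intervals. Theorem 4.1 gives $nv_\infty(F_n)\sim nA\lambda_n^{2/3}=A(n\kappa_3/6)^{2/3}$. ∎

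**Proof of Theorem 5.1.** (i) We verify (4.2) for $(e^{sG}-1)/s$, whose sixth moment is bounded for $s\le1$. Its characteristic function is

$$\varphi_s(t)=(2\pi)^{-1/2}\int\exp\{-x^2/2+it(e^{sx}-1)/s\}\,dx.$$

Suppose that $|st|\le\pi$. At $x+iy$, with $y$ between $0$ and $t$, the integrand has modulus at most $e^{(y^2-x^2)/2}$. We may therefore move the contour to $\mathbb R+it$. Put $\delta=s^{1/3}$ and $t=u/\delta$, and let $e_2$ be the entire function $e_2(z)=(e^z-1-z)/z^2$. The result is

$$e^{t^2/2}\varphi_s(t)=Ee^{\Psi(u)},\qquad \Psi(u)=iu(\delta G+iu)^2\,e_2\big(\delta^2(\delta G+iu)\big).$$

For fixed $G$, as $\delta\to0$, $\Psi(u)\to-iu^3/2$ with all derivatives, uniformly for bounded $u$. For bounded real $u$ and small $\delta$,

$$\operatorname{Re}\Psi(u)=t^2\Big(1-e^{sG}\frac{\sin st}{st}\Big)\le\frac{\delta^2u^4}6+\delta u^2|G|\le1+|G|.$$

Since $|e_2(z)|\le e^{|z|}$, Cauchy's estimates bound the first four derivatives of $\Psi$ by $C(1+G^2)e^{|G|}$. Dominated convergence gives $Ee^{\Psi(u)}\to e^{-iu^3/2}$ in $C^4$ on compact intervals. After rescaling $u$, this is (4.2) with $\lambda=s/2$. Theorem 4.1 proves (i).

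(iii) Let $f$ be the density of $F_s$. For $x>0$, $f^{(j)}(x)/f(x)$ is $x^{-j}$ times a polynomial in $\log x$ of degree $j$, with leading coefficient $(-s^{-2})^j$. Thus $(f^{(4)}-f'')/f$ tends to $+\infty$ at zero and to zero at infinity, and it is bounded below.

For small $\varepsilon>0$, it follows that $f+\varepsilon(f^{(4)}-f'')$ is a probability density. Its characteristic function is $\hat f(t)(1+\varepsilon t^2+\varepsilon t^4)$, so it defines a symmetrizer with variance $\sigma^2-2\varepsilon$. Hence $v_\infty(F_s)<1$. The lognormal law is infinitely divisible (Thorin (1977)), so its characteristic function has no real zeros. Theorem 3.2 gives $v_m(F_s)\to v_\infty(F_s)$.

For any independent symmetrizer $W$ of finite variance, $Z\ge0$ implies

$$\tfrac12\{\sigma^2+\mathrm{Var}(W)\}=E\{(W-Z)^+\}^2\le EW^2=\mathrm{Var}(W)+(EZ)^2.$$

Since $\sigma^2/(EZ)^2=e^{s^2}-1$, this proves the lower bound in (iii).

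(ii) By (i) and Lemma 4.3, the assertion holds on some region $s\le s_0$, $m\ge m_0$. Outside that region, $\min\{1,s^{2/3}+1/\log m\}$ is bounded away from zero, and $v_m\le1$. It suffices to bound $v_m$ away from zero there.

For $s\le s_0$ and $m<m_0$, use $v_m\ge v_{m_0}\ge c/\log m_0$. For $s\ge2$, use (iii). For $s_0\le s\le2$, suppose that $v_\infty(F_{s_n})\to0$ along a sequence $s_n\to s$. Nearly optimal symmetrizers would converge in probability to a constant, and $F_s$ would be symmetric about that constant. This is impossible, because its support is $[0,\infty)$. ∎
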